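# The Minimax Regret of Online Quantum State Learning with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that physically prepares its predictions pays whenever it changes them. We study online learning of $n$-qubit states over $T$ rounds with a fee $\gamma\ge1$ per change. The loss is the absolute loss with binary outcomes, and the adversary is oblivious but otherwise arbitrary. We prove that the minimax value of the expected regret plus fees is

$$\Theta\Big(\sqrt{\gamma nT\cdot\min\{n,\ 1+\ln(T/\gamma n)\}}\Big)$$

whenever $n\le T/\gamma\le 2^{2^{n/2}}$. The upper bound uses only pure states and also holds for longer horizons. Earlier methods give either a $T^{2/3}$ rate, or a $\sqrt T$ rate with a factor exponential in $n$. For commuting measurements the value is $\Theta(\sqrt{\gamma nT})$, so fees separate the quantum problem from the classical one. The upper bound rests on a sharp matrix Azuma inequality for processes whose drift is bounded on one side only. The optimal learner comes from a minimax argument and is not efficient. We also give an explicit algorithm that is optimal up to a factor logarithmic in $T$, and that handles smooth convex losses if mixed predictions are allowed.

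## Introduction

Learning an unknown quantum state is one of the places where machine learning has been most useful to quantum information. Full tomography of $n$ qubits takes exponentially many copies (Haah et al. 2016). Predicting measurements drawn from a fixed distribution takes only $O(n)$ examples at constant accuracy (Aaronson 2007). Aaronson et al. (2018) removed the distributional assumption. In their **online quantum state learning** model, an adversary presents the measurements one by one, and the Regularized Follow-the-Leader (RFTL) method has regret $O(\sqrt{nT})$.

Yang et al. (2020) pointed out that the predictions may have to be prepared or transported, and that pure states are cheaper for these purposes. They designed a Follow-the-Perturbed-Leader (FTPL) method that predicts pure states. For the absolute loss with binary outcomes, which is linear in the state, they proved expected regret $O(2^n\sqrt T)$. They asked for a better dependence on $n$ and for lower bounds in further settings. For linear losses, purity alone has no price, since rank-one predictions can achieve $O(\sqrt{nT})$ (Warmuth and Kuzmin 2012; Carmon et al. 2019).

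However, these methods may call for a new state in every round, and each new state needs a new preparation procedure. It is therefore natural to charge a fee $\gamma$ per change. Classically, this is a problem that FTPL solves. For commuting measurements the game is prediction with $2^n$ experts, and the optimal regret plus fees is $\Theta(\sqrt{\gamma nT})$ (Kalai and Vempala 2005; Geulen, Vöcking, and Winkler 2010; Altschuler and Talwar 2018).

For general measurements we know of two earlier approaches. One updates RFTL once per batch of rounds (Arora, Dekel, and Tewari 2012), which gives $O((\gamma n)^{1/3}T^{2/3})$. The other couples the distributions of consecutive predictions, as in lazy FTPL and in lazy online convex optimization (Anava, Hazan, and Mannor 2015; Sherman and Koren 2021; Agarwal et al. 2024). It keeps the $\sqrt T$ rate, but its bounds are polynomial in the dimension $2^n$.

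In this paper, we determine the optimal rate for the loss singled out by Yang et al., against an oblivious adversary. Let $J=\min\{n,1+\ln(T/\gamma n)\}$.

First, we give an explicit pure-state algorithm whose regret plus fees is $\sqrt{\gamma nT}$ up to one logarithmic factor. It holds the RFTL state for a whole block of rounds, except on one random interval, where it overreacts to the interval just before. With mixed predictions it also covers smooth convex losses such as the square loss.

Second, we prove the upper bound $O(\sqrt{\gamma nTJ})$ by a non-constructive argument. Duality turns the problem into a concentration question. The matrix Azuma inequality (Tropp 2012) concerns martingales, whereas we only know that the conditional drift up to any stopping time is at most the identity. We show that this weaker assumption costs a factor of at most $\sqrt J$.

Third, we prove a matching lower bound for $T/\gamma\le2^{2^{n/2}}$, even for mixed predictions. Matrix versions of expert problems often have the same regret as the originals, which is known as the free matrix lunch (Warmuth 2007). A failure is known for the unbounded logarithmic loss (Li and Tseng 2026). We show that with switching costs it fails even for bounded linear losses. For example, with $\gamma=1$ and $T=2^n$, the quantum value is $\Theta(n\sqrt T)$ and the classical value is $\Theta(\sqrt{nT})$.

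## Preliminaries

**States and measurements.** Throughout, $n\ge2$ and $d=2^n$. A state is a $d\times d$ matrix $\omega\succeq0$ of trace 1, and it is pure if it has rank 1. The set of states is $\mathcal K$. A two-outcome measurement is a matrix $0\preceq E\preceq I$, which accepts $\omega$ with probability $\mathrm{Tr}(E\omega)$.

**Notation.** We write $\langle A,B\rangle=\mathrm{Tr}(AB)$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_p$. The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide absolute constants only.

**Standard inequalities.** We use the following facts. See Bhatia (1997) for the first three and Vershynin (2018, Theorem 4.7.1) for the last.

- Golden–Thompson: $\mathrm{Tr}\,e^{A+B}\le\mathrm{Tr}(e^Ae^B)$ for Hermitian $A,B$.
- Hölder: $|\mathrm{Tr}(AB)|\le\|A\|_{1/p}\|B\|_{1/q}$ for $p,q\in(0,1]$ with $p+q\ge1$.
- Araki–Lieb–Thirring: $\mathrm{Tr}(BAB)^r\le\mathrm{Tr}(B^rA^rB^r)$ for $A,B\succeq0$ and $r\ge1$.
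- Khintchine: $\mathbb E|\sum_i a_i\xi_i|\ge(\sum_i a_i^2/2)^{1/2}$ for independent uniform signs $\xi_i$.
- Covariance estimation: for independent uniform $z_1,\dots,z_B\in\{\pm1\}^m$, we have $\mathbb E\|B^{-1}\sum_e z_ez_e^{\mathsf T}-I\|\lesssim\sqrt{m/B}+m/B$.

## Problem Description and Settings

In round $t$ the learner predicts $\omega_t\in\mathcal K$. It then sees a measurement $E_t$ and a function $\ell_t:[0,1]\to\mathbb R$, and loses $\ell_t(\mathrm{Tr}(E_t\omega_t))$. The adversary is oblivious, meaning that it fixes the sequence before the game. The sequence need not be consistent with any state. A **switch** is a round $t<T$ with $\omega_{t+1}\ne\omega_t$. We define

$$\mathrm{regret}_T=\sum_{t=1}^T\ell_t(\mathrm{Tr}(E_t\omega_t))-\min_{\omega\in\mathcal K}\sum_{t=1}^T\ell_t(\mathrm{Tr}(E_t\omega)),$$

$$\mathrm{cost}_T=\mathrm{regret}_T+\gamma\cdot(\text{number of switches}).$$

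Our main setting is the **outcome loss** $\ell_t(x)=|x-b_t|$ with $b_t\in\{0,1\}$. As Yang et al. observed, this loss equals $\langle\nabla_t,\omega_t\rangle$ with $\nabla_t=(1-2b_t)E_t+b_tI$. The possible loss matrices are exactly those with $0\preceq\nabla_t\preceq I$.

Obliviousness is necessary for pure predictions. An adaptive adversary could take $\nabla_t=\omega_{t-1}$, so that the learner either switches or loses 1 in every round, while the best state loses at most $T/d$ in total.

## Our Results

Our main theorem is the following.

**Theorem 1.** *Consider the outcome loss and an oblivious adversary. Let $\gamma\ge1$, $T\ge\gamma n$ and $J=\min\{n,1+\ln(T/\gamma n)\}$.*

*(a) Some randomized learner predicts only pure states and has $\mathbb E[\mathrm{cost}_T]=O(\sqrt{\gamma nTJ})$ on every sequence.*

*(b) If $T/\gamma\le2^{\sqrt d}$, then every randomized learner, even with mixed predictions, has $\mathbb E[\mathrm{cost}_T]=\Omega(\sqrt{\gamma nTJ})$ on some sequence.*

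It suffices to treat $\gamma=1$. In both reductions below we pad with zero losses, and $J$ changes by at most a factor of 2.

For (a), average the losses over batches of $\lceil\gamma\rceil$ rounds and run the unit-fee learner with horizon $\lceil T/\gamma\rceil$. The cost is at most $\lceil\gamma\rceil$ times that learner's cost.

For (b), take horizon $\lfloor T/\gamma\rfloor$ and repeat each loss $r=\max\{1,\lfloor\gamma/2\rfloor\}$ times. A learner for the long game gives one for the short game, which keeps the first prediction of each batch. If $r>1$, this adds at most $r$ to the loss per original switch, and $2r\le\gamma$. So the long game costs at least $r\ge\gamma/4$ times the short unit-fee game.

The first subsection presents the explicit algorithm. The second proves part (a), and the third proves part (b).

### A Lazy Version of the RFTL Algorithm

Freezing RFTL for a block of rounds incurs regret proportional to the variance of the block's total gradient. This variance is large only if adjacent intervals are positively correlated at some scale. Algorithm 1 bets on such a correlation once per block, and its expected winnings cancel the variance term. Choosing a random dyadic interval and predicting its second half from its first is an idea of Drucker (2013).

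In this subsection each $\ell_t$ is convex, $|\ell_t'|\le1$, and $\ell_t'$ is $\mu$-Lipschitz. The outcome loss has $\mu=0$, and half the square loss has $\mu=1$.

**Algorithm 1** Lazy RFTL

1. **Input:** integers $h,r\ge1$. Set $L=2^hr$, $M=2+\mu/2$, $\eta=1/(Mh^2L)$, $\theta_j=1/(M(h+j))$ and $H=0$.
2. **For** each block of $L$ consecutive rounds, do steps 3–7.
3. Set $\sigma=e^{\eta H}/\mathrm{Tr}\,e^{\eta H}$.
4. Draw $j\in\{0,\dots,h-1\}$ uniformly. Cut the block into intervals of length $2^{j+1}r$ and draw one uniformly. Call its first half $\mathcal A$ and its second half $\mathcal B$.
5. After each round $t$, record $G_t=-\ell_t'(\langle E_t,\sigma\rangle)\,(E_t-\langle E_t,\sigma\rangle I)$.
6. Predict $\sigma$ outside $\mathcal B$. On $\mathcal B$, predict
$$\tilde\sigma=\frac{(I+Y)\sigma(I+Y)}{1+\mathrm{Tr}(\sigma Y^2)},\qquad Y=\frac{\theta_j}{|\mathcal A|}\sum_{t\in\mathcal A}G_t.$$
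7. At the end of the block, add all of its $G_t$ to $H$.

Since $\langle G_t,\sigma\rangle=0$, the matrix $\tilde\sigma$ is a state. For the outcome loss, we replace each of $\sigma$ and $\tilde\sigma$ by one of its eigenvectors, drawn with probability equal to the eigenvalue. By linearity the expected loss is unchanged. The algorithm needs $O(1)$ matrix products and diagonalizations per block, and its possible switching times do not depend on the data.

**Theorem 2.** *For such losses and an oblivious adversary, Algorithm 1 switches at most $3\lceil T/L\rceil$ times, and*

$$\mathbb E[\mathrm{regret}_T]\le Mh^2Ln+\frac{4rT}{Mh^2L}.$$

*Consequently, for $\gamma\ge1$ and $T\ge\gamma n$, an explicit learner has expected cost $O\big(\Lambda\sqrt{(1+\mu)\gamma nT}\big)$, where $\Lambda=1+\ln(T/\gamma n)$. For the outcome loss its predictions are pure.*

*Proof.* Pad the last block with zero losses. Write $G_{\mathcal A}$ for the sum of $G_t$ over an interval $\mathcal A$, and note that $\|G_t\|\le1$. In a given block, let $v_j$ be the sum of $\mathrm{Tr}(\sigma G_{\mathcal A}^2)$ over the partition into intervals of length $2^jr$. These quantities do not depend on the learner's randomness.

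By convexity, always predicting the current $\sigma$ has regret at most $\lambda_{\max}(\sum_tG_t)$. By Golden–Thompson and $e^x\le1+x+x^2$ on $[-1,1]$, each block increases $\ln\mathrm{Tr}\,e^{\eta H}$ by at most $\eta^2v_h$. Hence this regret is at most

$$n/\eta+\eta\sum_{\text{blocks}}v_h.\tag{1}$$

We now bound the saving on $\mathcal B$. Put $y=\mathrm{Tr}(\sigma Y^2)$. The definition of $\tilde\sigma$ gives

$$\langle G_{\mathcal B},\tilde\sigma\rangle=2\,\mathrm{Re\,Tr}(\sigma YG_{\mathcal B})+\mathrm{Tr}(\sigma YG_{\mathcal B}Y)-y\langle G_{\mathcal B},\tilde\sigma\rangle\ge2\,\mathrm{Re\,Tr}(\sigma YG_{\mathcal B})-2|\mathcal B|y.$$

The purifications $\sigma^{1/2}$ and $(I+Y)\sigma^{1/2}/\sqrt{1+y}$ have squared overlap $1/(1+y)$. Thus $|\langle E,\tilde\sigma-\sigma\rangle|\le\sqrt y$ for every measurement $E$. By smoothness, the saving is at least

$$\langle G_{\mathcal B},\tilde\sigma\rangle-\frac\mu2|\mathcal B|y\ \ge\ \frac{2\theta_j\,\mathrm{Re\,Tr}(\sigma G_{\mathcal A}G_{\mathcal B})-M\theta_j^2\,\mathrm{Tr}(\sigma G_{\mathcal A}^2)}{|\mathcal A|}.$$

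Each pair $(\mathcal A,\mathcal B)$ is drawn with probability $2|\mathcal A|/(hL)$. Since $\theta_{j-1}\ge\theta_j+M\theta_j^2$, the expected saving in the block is at least

$$\frac2{hL}\sum_{j=0}^{h-1}\big[\theta_j(v_{j+1}-v_j)-M\theta_j^2v_j\big]\ \ge\ \frac2{hL}\big[\theta_{h-1}v_h-2\theta_0v_0\big]\ \ge\ \eta(v_h-4v_0).$$

Subtracting this from (1) and using $\sum_{\text{blocks}}v_0\le rT$ proves the regret bound.

For the cost bound, let $z=\sqrt{T/(M\gamma n)}/\Lambda$. If $z\ge2$, take $r=\lceil\gamma\rceil$ and $h=\lfloor\log_2z\rfloor\le\Lambda$, so that $L=\Theta(\gamma z)$. If $z<2$, any fixed prediction costs at most $T\le2\Lambda\sqrt{M\gamma nT}$. □

Smoothness cannot simply be dropped. Suppose $B=\lfloor(T/\gamma)^{2/3}\rfloor<d$, and draw uniform signs $\xi_1,\dots,\xi_B$. In phase $i$, of length $\lfloor T/B\rfloor$, use $E=(I+e_0e_i^\dagger+e_ie_0^\dagger)/2$ and the loss $|x-\frac12-\xi_i/(2\sqrt B)|$. The pure state $(e_0+B^{-1/2}\sum_i\xi_ie_i)/\sqrt2$ has zero loss. With probability at least $1/2$, the first prediction of a phase errs by at least $1/(2\sqrt B)$. The phase then costs at least $\gamma/4$, whether or not the learner switches. So the expected cost is $\Omega(\gamma^{1/3}T^{2/3})$.

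### The Optimal Upper Bound via a One-Sided Matrix Inequality

Let $X_1,\dots,X_T$ be $d\times d$ Hermitian random matrices adapted to a filtration $(\mathcal F_t)$ on a finite probability space. Write $\mathbb E_s$ for $\mathbb E[\,\cdot\mid\mathcal F_s]$. We call the process **admissible** if $\|X_t\|\le1$ and

$$\mathbb E_s\sum_{s<t\le\tau}X_t\preceq I\quad\text{for every $s$ and every stopping time $\tau$ with } s\le\tau\le T.\tag{2}$$

**Theorem 3.** *Every admissible process with $T\ge n$ satisfies*

$$\mathbb E\,\lambda_{\max}\Big(\sum_{t=1}^TX_t\Big)\lesssim\sqrt{nTJ},\qquad J=\min\{n,1+\ln(T/n)\}.$$

For diagonal matrices, optimal stopping in each coordinate turns (2) into a supermartingale plus a bounded term, and no factor $J$ arises. That argument takes a maximum, which has no counterpart in the semidefinite order. We first show how Theorem 3 yields a learner.

*Proof of Theorem 1(a).* Let $\gamma=1$. Round the losses to a finite $1/T$-net, which changes the regret by at most 2. The adversary now has finitely many strategies. By the minimax theorem, it suffices to find a good deterministic learner for each distribution over sequences.

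Fix such a distribution with its natural filtration, and put $G_t=-\nabla_t$. Let $W_t$ be the largest conditional expectation, given $\mathcal F_t$, of the gain minus fees in rounds $t+1,\dots,T$. The maximum is over pure-state learners, the state for round $t+1$ is chosen free of charge, and $W_T=0$. One option is to hold a unit vector $\psi$ until time $\tau$, pay one fee, and continue optimally. Therefore

$$W_s\ge\mathbb E_s\Big[\sum_{s<t\le\tau}\psi^\dagger G_t\psi+W_\tau\Big]-1.\tag{3}$$

Let $c_t=W_{t-1}-\mathbb E_{t-1}W_t$. Then $c_t\le0$ because gains are nonpositive, and $c_t\ge-2$ by (3). Optional stopping gives $\mathbb E_s\sum_{s<t\le\tau}c_t=W_s-\mathbb E_sW_\tau$. So (3) shows that $X_t=(G_t-c_tI)/2$ is admissible. The best learner has expected cost

$$\mathbb E\,\lambda_{\max}\Big(\sum_tG_t\Big)-W_0=2\,\mathbb E\,\lambda_{\max}\Big(\sum_tX_t\Big),$$

and Theorem 3 applies. □

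The proof of Theorem 3 uses a potential whose curvature is the following quadratic form. For a state $\omega$ and a Hermitian $X$, let

$$Q_\omega(X)=\frac1n\sum_{i=1}^n\mathrm{Tr}\big(\omega^{i/n}X\,\omega^{(n+1-i)/n}X\big).$$

This form is positive semidefinite, and $Q_\omega(X)\le\|X\|^2$ by Hölder's inequality. The potential is the one associated with the $\ell_{1-1/n}$ regularizer of Allen-Zhu, Liao, and Orecchia (2015). For $\kappa>0$, it is

$$\Psi(H)=\min_{\nu>\lambda_{\max}(H)}\Big\{\nu+\frac\kappa{n-1}\mathrm{Tr}\,R^{n-1}\Big\},\qquad R=\kappa(\nu I-H)^{-1}.$$

Clearly $\Psi(H)\ge\lambda_{\max}(H)$, and taking $\nu=2\kappa$ gives $\Psi(0)\le4\kappa$. At the minimizer we have $\mathrm{Tr}\,R^n=1$, so $\omega=R^n$ is a state.

**Lemma 1.** *If $\|X\|\le\kappa/(40n)$, then $\Psi(H+X)\le\Psi(H)+\langle\omega,X\rangle+(n/\kappa)\,Q_\omega(X)$.*

*Proof.* Keep $\nu$ at the minimizer for $H$. For $u\in[0,1]$, put $Y=X/\kappa$, $R_u=\kappa(\nu I-H-uX)^{-1}$ and $f(u)=\frac\kappa{n-1}\mathrm{Tr}\,R_u^{n-1}$. Since $\|R_0\|\le1$, we have $0\prec R_u\preceq2I$. Differentiating with $R_u'=R_uYR_u$, and dropping the subscript, gives

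$$f'=\kappa\,\mathrm{Tr}(R^nY),\qquad f''=\kappa\sum_{i=1}^n\mathrm{Tr}(R^iYR^{n+1-i}Y),$$

$$f'''=2\kappa\sum_{\substack{i+j+k=n+2\\ i,j,k\ge1}}\mathrm{Tr}(R^iYR^jYR^kY).$$

Let $F_a=\mathrm{Tr}(R^aYR^{n+2-a}Y)\ge0$ for $1\le a\le n+1$. Removing one factor $R$ from each term shows that $\sum_aF_a\le4f''/\kappa$.

In each term of $f'''$, rotate the product so that $i$ is the largest exponent. Then $2j,2k\le n+1$. With $g=(n+2)/2$, the term equals $\mathrm{Tr}[(R^{g-j}YR^j)\,Y\,(R^kYR^{g-k})]$, whose modulus is at most $\|Y\|(F_{2j}+F_{2k})/2$. Summing over the triples gives

$$|f'''|\le6\kappa n\|Y\|\sum_aF_a\le24n\|Y\|f''\le0.6f''.$$

Hence $f''(u)\le2f''(0)$ on $[0,1]$, and $\Psi(H+X)\le\nu+f(1)\le\Psi(H)+f'(0)+f''(0)$. □

The next lemma is the main matrix estimate. Bounding each time scale separately would lose a factor $J$ in Theorem 3. The lemma shows that $K$ consecutive scales share one budget, which reduces the loss to $\sqrt J$.

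**Lemma 2.** *Let $1\le K\le n$, and let $\mathcal W$ be a set of at most $K$ consecutive integers starting at $j_0\ge0$. Suppose that for $j\in\mathcal W$,*

$$0\preceq C_j\preceq D,\qquad\|C_j\|\le2^{j+1},\qquad\sum_{j\in\mathcal W}C_j\preceq D+KI.$$

*Let $\omega$ be a state, $\beta=\langle\omega,D\rangle$, and $\varepsilon_j=1/n+1/\max\{1,\ln(2^{j+1}/K)\}$. Then $\sum_{j\in\mathcal W}\sqrt{\varepsilon_j}\lesssim\sqrt K$, and there are $w_j\ge0$ with $\sum_jw_j\le2\beta$ such that*

$$2^{-j}Q_\omega(C_j)\lesssim(\beta2^{-j_0})^{1/n}\,(w_j+\beta\varepsilon_j).$$

*Proof.* The sequence $\varepsilon_j$ is nonincreasing, so its square roots sum over $\mathcal W$ to at most $K/\sqrt n+O(1+\log K)+O(\sqrt K)\lesssim\sqrt K$.

For $C\succeq0$ and $p\in(0,1]$, let $N_p(C)=\|\omega^{p/2}C\omega^{p/2}\|_{1/p}=\|C^{1/2}\omega^pC^{1/2}\|_{1/p}$. This quantity is monotone and subadditive in $C$. Hölder's inequality and the Araki–Lieb–Thirring inequality give, for $p+q\ge1$,

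$$\mathrm{Tr}(\omega^pC\omega^qC)\le N_p(C)N_q(C),\qquad N_p(C)\le\|C\|^{1-p}\langle\omega,C\rangle^p.\tag{4}$$

Let $\Pi$ project onto the eigenspaces of $D$ with eigenvalue at most $K$, and set $w_j=\langle\omega,\Pi^\perp C_j\Pi^\perp\rangle$. Then $w_j\le\beta$. Also $\sum_jw_j\le2\beta$, because $\Pi^\perp(D+KI)\Pi^\perp\preceq2D$.

Fix $j$, and put $x=2^{j+1}$ and $\rho=\min\{1,K/x\}$. We have $\|\Pi C_j\Pi\|\le\rho x$ and $\langle\omega,\Pi C_j\Pi\rangle\le\beta$. Since $C_j\preceq2\Pi C_j\Pi+2\Pi^\perp C_j\Pi^\perp$, (4) gives

$$N_p(C_j)\le2x^{1-p}\big(w_j^p+\beta^p\rho^{1-p}\big).$$

For $p=i/n$ and $q=(n+1-i)/n$, multiply two such bounds and use $w_j\le\beta$:

$$\mathrm{Tr}(\omega^pC_j\omega^qC_j)\le4x\,(\beta/x)^{1/n}\big[w_j+2\beta(\rho^{1-p}+\rho^{1-q})\big].$$

As $i$ varies, both $1-p$ and $1-q$ run through $0,\frac1n,\dots,\frac{n-1}n$. The average of $\rho^s$ over these points is at most $1/n+\int_0^1\rho^s\,ds\le\varepsilon_j$. □

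**Lemma 3.** *Let $X_1,\dots,X_L$ be admissible, with $L=2^h$ and $\mathcal F_0$ trivial. Fix a state $\omega$. Put $S=\sum_tX_t$, $\delta=1-\mathbb E\langle\omega,S\rangle\ge0$ and $K=\min\{n,h+1\}$. Then*

$$\mathbb E\,Q_\omega(S)\lesssim KL(1+\delta).$$

*Proof.* Write $Q=Q_\omega$ and $[\![Y]\!]=(\mathbb E\,Q(Y))^{1/2}$. Martingale differences are orthogonal for this seminorm. Set $X_u=0$ outside $[1,L]$ and $\mathcal F_t=\mathcal F_0$ for $t<0$.

*Step 1: decomposition by lag.* This step is in the spirit of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005). Define

$$Z_j(t)=\mathbb E_t\sum_{u=t+2^j}^{t+2^{j+1}-1}X_u,\qquad P_j=2^{-j}\sum_{t<L}Z_j(t).$$

Then $S-P_0$ is a sum of martingale differences, so $[\![S-P_0]\!]\le\sqrt L$.

At the other end, $P_h=\mathbb ES$. The matrix $C=I-\mathbb ES$ satisfies $0\preceq C\preceq2LI$ and $\langle\omega,C\rangle=\delta\le2L$. So (4) gives $Q(C)\le2L\delta$, and $[\![P_h]\!]\le1+\sqrt{2L\delta}$.

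For the scales in between, the identity $Z_{j+1}(t)=\mathbb E_t[Z_j(t+2^j)+Z_j(t+2^{j+1})]$ gives

$$P_j-P_{j+1}=2^{-j-1}\sum_{g\in\{2^j,2^{j+1}\}}\ \sum_t\big(Z_j(t)-\mathbb E_{t-g}Z_j(t)\big).$$

Within each residue class modulo $g$, the terms of the inner sum are martingale differences. Cauchy–Schwarz over the classes yields $[\![P_j-P_{j+1}]\!]^2\le2^{1-j}\sum_t\mathbb E\,Q(Z_j(t))$. For $j<h$, only times with $|t|<L$ contribute.

Put $C_j(t)=I-Z_j(t)$ and $A_j=2^{-j}\sum_{|t|<L}\mathbb E\,Q(C_j(t))$. Since $Q(Z_j)\le2Q(C_j)+2$, we obtain

$$[\![S]\!]\lesssim\sqrt{L(1+\delta)}+\sum_{j<h}\sqrt{A_j}.\tag{5}$$

*Step 2: large negative drift along $\omega$ is rare.* Let $x_u=\langle\omega,X_u\rangle$ and $U_t=\max_\tau\mathbb E_t\sum_{t<u\le\tau}x_u$, where $\tau$ ranges over stopping times in $[t,L]$. By (2), $0\le U_t\le1$. The quantities $a_u=U_{u-1}-\mathbb E_{u-1}[x_u+U_u]$ are nonnegative, and we set $a_u=0$ outside $[1,L]$. For every interval $\mathcal A$ lying after time $t$, telescoping gives

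$$-\mathbb E_t\sum_{u\in\mathcal A}x_u\le1+\mathbb E_t\sum_{u\in\mathcal A}a_u,\qquad\qquad\mathbb E\sum_ua_u\le\delta.\tag{6}$$

*Step 3: summing over the scales.* Cut $\{0,\dots,h-1\}$ into windows of $K$ consecutive integers, the last possibly shorter. Fix a window $\mathcal W=\{j_0,\dots,j_1-1\}$ and put

$$D(t)=3I-\sum_{j\in\mathcal W}Z_j(t).$$

By (2) and the tower property, every sum of $Z_j(t)$ over consecutive $j$ is at most $I$. Hence $0\preceq C_j(t)\preceq D(t)$. The other two hypotheses of Lemma 2 are immediate.

Let $\beta(t)=\langle\omega,D(t)\rangle$ and $\alpha(t)=\mathbb E_t\sum_{t<u<t+2^{j_1}}a_u$. By (6),

$$\beta(t)\le4+\alpha(t),\qquad\sum_t\mathbb E\,\alpha(t)\le2^{j_1}\delta.$$

We also have $\beta(t)\le4\cdot2^{j_1}$ and $j_1-j_0\le n$, so $(\beta(t)2^{-j_0})^{1/n}\le4$. Treating the cases $\alpha(t)\le1$ and $\alpha(t)>1$ separately gives

$$\beta(t)\,(\beta(t)2^{-j_0})^{1/n}\le12\cdot2^{-j_0/n}+20\,\alpha(t).$$

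Set $\Delta=L2^{-j_0/n}+2^{j_1}\delta$. Apply Lemma 2 at each $t$, then sum and take expectations. This gives $A_j\lesssim A_j'+\varepsilon_j\Delta$, where $A_j'\ge0$ and $\sum_{j\in\mathcal W}A_j'\lesssim\Delta$. By Cauchy–Schwarz and the bound on $\sum\sqrt{\varepsilon_j}$,

$$\sum_{j\in\mathcal W}\sqrt{A_j}\lesssim\sqrt K\Big(\sqrt{L2^{-j_0/n}}+\sqrt{2^{j_1}\delta}\Big).$$

If there is more than one window, then $K=n$ and $j_0/n$ takes the values $0,1,2,\dots$. The numbers $j_1$ are distinct and at most $h$. So both terms sum geometrically over the windows, and (5) gives $[\![S]\!]\lesssim\sqrt{KL(1+\delta)}$. □

*Proof of Theorem 3.* Let $L=2^h$ be the largest power of two not exceeding $\sqrt{T/(nJ)}$, which is at least 1. Then $K=\min\{n,h+1\}\le J$. Set $\kappa=C_0nJL$, where $C_0\ge40$ is at least the constant in Lemma 3.

Cut the rounds into blocks of length $L$, padding with zeros. Condition on the past of a block, and let $H$ be the sum so far. By Lemmas 1 and 3, the block increases $\Psi$ in conditional expectation by at most

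$$(1-\delta)+(1+\delta)=2.$$

Therefore $\mathbb E\,\lambda_{\max}(\sum_tX_t)\le4\kappa+2\lceil T/L\rceil\lesssim\sqrt{nTJ}$. □

### A Matching Lower Bound

The adversary uses a bounded signal that is slightly predictable at each of $h$ time scales. The best state in hindsight profits from all the scales together, while each switch earns the learner only a constant.

Let $L=2^h$, and let $\xi_1,\dots,\xi_L$ be independent uniform signs with filtration $(\mathcal F_t)$. For $0\le j<h$, cut $[1,L]$ into intervals of length $2^j$. On each interval, let $g_t^{(j)}$ be $2^{-j/2}$ times the sign of the sum of $\xi$ over the preceding interval. We use the value 0 on the first interval and when the sum vanishes. Put $g_t=\sum_jg_t^{(j)}$, so that $|g_t|<4$.

**Lemma 4.** *The sum $\Gamma=\sum_tg_t$ satisfies $\mathbb E|\Gamma|\gtrsim h\sqrt L$. For all stopping times $s\le\tau\le L$,*

$$\Big|\mathbb E_s\sum_{s<t\le\tau}g_t\Big|\le35\sqrt{\mathbb E_s[\tau-s]}.\tag{7}$$

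*Proof.* Let $\Xi=\sum_t\xi_t$ and $\Gamma_j=\sum_tg_t^{(j)}$. Then $\Gamma_j$ is $2^{j/2}$ times a sum of $L2^{-j}-1$ independent symmetric variables bounded by 1. Hence $\mathbb E\,\Gamma_j^4\le3L^2$, and Khintchine's inequality gives $\mathbb E[\Gamma_j\Xi]\ge L/(2\sqrt2)$. Summing over $j$, we get $\mathbb E\,\Gamma^4\le3h^4L^2$ and $\mathbb E\,\Gamma^2\ge(\mathbb E[\Gamma\Xi])^2/L\ge h^2L/8$. The first claim follows from $\mathbb E|\Gamma|\ge(\mathbb E\,\Gamma^2)^{3/2}/(\mathbb E\,\Gamma^4)^{1/2}$.

For (7), fix $j$ and let $V_t=\mathbb E_t\sum_{u>t}g_u^{(j)}$. Only the current interval and the next one contribute, so $|V_t|\le2\cdot2^{j/2}$. Put $\tau'=\min\{\tau,s+2^j\}$. The sum of $g^{(j)}$ over $(s,\tau']$ is at most $2^{-j/2}(\tau'-s)$ in modulus. The sum over $(\tau',\tau]$ has conditional mean $\mathbb E_s[V_{\tau'}-V_\tau]$, and $V_{\tau'}-V_\tau$ vanishes unless $\tau-s>2^j$. Hence

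$$\Big|\mathbb E_s\sum_{s<t\le\tau}g_t^{(j)}\Big|\le5\cdot2^{-j/2}\,\mathbb E_s\min\{\tau-s,2^j\}.$$

Now use $\sum_j2^{-j/2}\min\{x,2^j\}\le7\sqrt x$ and Jensen's inequality. □

We place the signal off the diagonal and add a penalty on the diagonal. Work in $\mathbb C\oplus\mathbb C^m$. Let $e_0$ span the first summand and let $\Pi$ project onto the second. The game has $B$ independent episodes of $L$ rounds. Each episode draws a fresh signal and a uniform vector $u\in\{\pm m^{-1/2}\}^m$, and uses the gain matrices

$$G_t=g_t\,(e_0u^\dagger+ue_0^\dagger)-uu^\dagger+\Pi/m.$$

These satisfy $\|G_t\|\le5$. The learner's gain is $\sum_t\langle G_t,\omega_t\rangle$.

**Lemma 5.** *Suppose that $h$ exceeds a suitable absolute constant, $B\ge L$, and $m\ge4L\ln(LB)$. Then every learner satisfies*

$$\mathbb E[\mathrm{gain}]\le2500\,\mathbb E[\text{number of switches}]+8,$$

*whereas $\mathbb E\,\lambda_{\max}(\sum_tG_t)\gtrsim h\sqrt{LB}$.*

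*Proof.* Fix an episode, and condition on the earlier episodes and on the learner's random seed. For a state $\omega$, let $x=\mathrm{Re}(u^\dagger\omega e_0)$ and $y=u^\dagger\omega u$. Positivity of $\omega$ gives $x^2\le y$, and

$$\langle G_t,\omega\rangle=2xg_t-y+\langle\Pi,\omega\rangle/m.$$

The first prediction $\omega_1$ of the episode is independent of $u$ and $\xi$. Holding it throughout would therefore have expected gain 0. We compare the learner with this baseline, adding $u$ to the filtration. The switching times are stopping times.

Suppose the learner switches after round $s$ and holds the new state until $\tau$, its next switch or the end of the episode. With $z=\mathbb E_s[\tau-s]$, (7) bounds the conditional gain on this stretch by

$$70|x|\sqrt z-x^2z+L/m\le35^2+1.$$

At its first switch, the learner also gives up the rest of the baseline. Let $y_1=u^\dagger\omega_1u$. By (7), what it gives up has conditional mean at least

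$$-70\sqrt{Ly_1}-Ly_1\ge-35^2-2-2(Ly_1-1)_+.$$

For a pure $\omega_1$, Hoeffding's inequality on the real and imaginary parts gives $\Pr[y_1>1/L]\le4e^{-m/(4L)}$. Thus $\mathbb E(Ly_1-1)_+\le4Le^{-m/(4L)}\le4/B$, and by convexity the same bound holds for mixed $\omega_1$. Summing over the episodes proves the first claim, since $2\cdot35^2+3\le2500$.

For the second claim, index the episodes by $e$ and write

$$\sum_tG_t=e_0v^\dagger+ve_0^\dagger+N,\qquad v=\sum_e\Gamma_eu_e,\qquad N=L\sum_e\big(\Pi/m-u_eu_e^\dagger\big).$$

Testing on $(e_0+v/\|v\|)/\sqrt2$ shows that the top eigenvalue is at least $\|v\|-\|N\|$. Use $\|v\|\ge m^{-1/2}\sum_i|v_i|$, apply Khintchine's inequality in each coordinate, and then apply Lemma 4:

$$\mathbb E\|v\|\ge\sqrt{B/2}\;\mathbb E|\Gamma|\gtrsim h\sqrt{LB}.$$

Covariance estimation gives $\mathbb E\|N\|\lesssim L(1+\sqrt{B/m})\lesssim\sqrt{LB}$, because $B,m\ge L$. For large $h$ the first term dominates. □

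*Proof of Theorem 1(b).* Let $\gamma=1$ and $k=\lfloor J\rfloor$. It suffices to give a random sequence on which every learner has large expected cost.

Suppose first that $k$ is below an absolute constant. Give each qubit $\lfloor T/n\rfloor$ rounds, and in each of them let the loss be one of that qubit's two basis projectors, chosen uniformly. Every learner loses $1/2$ per round in expectation. By Khintchine's inequality, the best basis state loses $\Omega(\sqrt{nT})$ less.

Otherwise, form $\nu=\lfloor n/k\rfloor$ disjoint registers of $k$ qubits, and give each of them $T'=\lfloor T/\nu\rfloor$ consecutive rounds. Set

$$m=2^k-1,\qquad h=\lfloor k/4\rfloor,\qquad L=2^h,\qquad B=\lfloor T'/L\rfloor.$$

We check the hypotheses of Lemma 5. Since $T/n\ge e^{k-1}$, we have $T'\ge2^{k-1}\ge L^2$, so $B\ge L$. If $k<n$, then $T/n<e^k$ and $T'\le2ke^k$. If $k=n$, then $\ln T'\le2^{k/2}$ by the assumption $T\le2^{\sqrt d}$. In both cases $m\ge4L\ln(LB)$ for large $k$.

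On each register in turn, run an independent copy of the game with loss matrices $\nabla_t=I/2-G_t/2500$, tensored with the identity on the other qubits. Unused rounds have zero loss. The learner's loss depends only on its reduced state on the active register, and any change of that state is a switch. The top eigenvalues of operators on different registers add. Lemma 5 therefore gives

$$\mathbb E[\mathrm{cost}_T]\ge\frac\nu{2500}\Big(\Omega\big(h\sqrt{LB}\big)-8\Big)\gtrsim k\sqrt{\nu T}\gtrsim\sqrt{nTJ}.\qquad\square$$

Together with the proof of part (a), this shows that Theorem 3 is also sharp up to a constant for $n\le T\le2^{\sqrt d}$.

## Summary and Future Work

We studied online quantum state learning when every change of the prediction has a price. For the outcome loss, an oblivious adversary and $n\le T/\gamma\le2^{\sqrt d}$, the optimal regret plus fees is $\Theta(\sqrt{\gamma nTJ})$, and pure states attain it. The exponential dependence on $n$ in the earlier lazy methods is thus avoidable, while a factor $\sqrt J$ over the classical rate is not.

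Three questions remain. First, our optimal learner is non-constructive, and the bound for Algorithm 1 exceeds the optimum by a factor $\Lambda/\sqrt J$. An efficient optimal learner would be of interest. Second, our lower bound stops at horizons doubly exponential in $n$, because beyond them a learner can wait for rare large overlaps with the penalized direction. We do not know the rate in that range. Third, our hard sequences are not realizable, and the optimal rate when the outcomes come from a fixed unknown state is left open.
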